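\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
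\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bfseries Instability of Global Minimizers in the Mean-Field\\ Training of Multi-Head Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether an optimal attention layer with infinitely many heads is a stable equilibrium of its own training dynamics. We consider the causal self-attention model of Huan and Yuan with labels generated by a diffuse teacher, so that a compactly supported global minimizer exists. For every input law with a density, we prove that the initial laws whose trajectories do not converge in $W_2$ are dense. Hence the Kurdyka--{\L}ojasiewicz inequality fails at every compactly supported minimizer. We also prove that no compactly supported stationary measure is Lyapunov stable in $W_p$ for $p>2$. In the metric $W_2$ of the gradient flow, we obtain Lyapunov instability for every density when tokens are scalar, and for a generic input law in every dimension. In these cases a generic trajectory concentrates an explicit amount of second moment on a vanishing fraction of the heads. A teacher with a density is stable on each finite set of inputs, but its stability radius tends to zero as the sample grows. The main tool is a choice of the initial law by Ky Fan's inequality, which converts energy dissipation into a bound on every characteristic.
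\end{abstract}

\section{Introduction}

A self-attention layer \cite{Vaswani} adds the outputs of many heads. When the heads are averaged and their number tends to infinity, their law follows a Wasserstein gradient flow, as the law of the neurons does in a shallow network \cite{MMN,CB}. For causal attention under cross-entropy training, Huan and Yuan \cite{HY} derived the equation
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\nabla_\omega\cdot\bigl(\rho_t\nabla_\omega\Phi(\omega;\rho_t)\bigr),
\qquad \omega=(W_Q,W_K,W_V,W_O),
\end{equation}
where $\Phi$ is the first variation of the risk and the learning rate is absorbed into time. They gave sufficient conditions for convergence and stability: compactness, a Kurdyka--{\L}ojasiewicz (KL) inequality, and strong monotonicity. We ask whether \eqref{eq:pde} has any stable equilibrium at all.

The natural candidates are the global minimizers. The risk is convex in $\rho$ and the features are analytic, and in finite dimension every local minimizer of an analytic function is stable \cite{AK}. Existing mean-field results support this expectation. The instabilities in \cite{CB,Woj,PPP} concern non-minimizers, and show that a suitably initialized trajectory has an optimal limit \emph{if} it converges. Local convergence is known under nondegeneracy of the tangent kernel \cite{BDFP,HL}, for sparse regularized problems \cite{Chizat}, and for ReLU networks with a smooth teacher density and a Sobolev bound on the initial density \cite{CCCF}. Negative results, such as the nonconvergent trajectory in \cite{Isobe} and the sampling instability in \cite{WY}, use specially constructed examples.

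We show that the expectation fails when the target needs a continuum of heads. The size of this continuum is measured by an explicit constant $\kappa$, which is positive for teachers with a density whose logits at position two are nonlinear. There are three groups of results.

First, for every input density and in every dimension, nonconvergent trajectories start arbitrarily close to any compactly supported measure (Theorem~\ref{thm:nonconv}). Generic trajectories have unbounded moments of every order $p>2$, which excludes stability in $W_p$ (Theorem~\ref{thm:moments}).

Second, we treat $W_2$ for scalar tokens. For every input density, a generic trajectory is at distance at least $\sqrt\kappa-o(1)$ from any given measure along a sequence of times (Theorem~\ref{thm:scalar}). The proof also gives an explicit unstable minimizer in every dimension.

Third, we prove the same conclusion in every dimension for a generic input law, and show that stability on finite samples degenerates as the sample grows (Theorem~\ref{thm:generic}).

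The mechanism is as follows. Place all but a fraction $\delta$ of the initial mass on finitely many atoms. Transport cannot split atoms, as noted in \cite{Woj}. The remaining mass must therefore supply the diffuse part of the teacher, at a cost in second moment that does not depend on $\delta$. The difficulty is to make these few heads take up the task without assuming that the flow converges. We do so by choosing their law as an equilibrium of an auxiliary game.

\section{Notation and model}

\subsection{Basic notation}

Matrices carry the Frobenius norm. For compact $S$, the space $\calP(S)$ of probability measures has the weak topology. A property is \emph{generic} if it holds on a dense $G_\delta$ set. We write
\[
\omega=(\theta,u),\quad \theta=(W_Q,W_K),\quad u=(W_V,W_O),\quad B=W_QW_K^\top/\sqrt{d_k},
\]
where $W_Q,W_K,W_V,W_O^\top\in\R^{d_x\times d_k}$. For a finite positive measure $\rho$, set $m(\rho)=\int\norm u^2\dd\rho$.

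\subsection{Attention features and excess risk}

Let $L\ge2$. The input $X=(x_1,\dots,x_L)$ has law $P$ on $\calX=\{X:\max_s\norm{x_s}\le1\}$. Define
\[
a_l(X;B)=\frac{\sum_{s\le l}e^{x_l^\top Bx_s}x_s}{\sum_{s\le l}e^{x_l^\top Bx_s}},\qquad
\psi_l(X;\omega)=a_l(X;B)^\top W_VW_O\Wout,\qquad z_l^\rho=\int\psi_l\dd\rho.
\]
The matrix $\Wout\in\R^{d_x\times d_v}$ is fixed. Centering the logits does not affect the loss, so we take $\Wout\mathbf 1=0$ and $w=\norm{\Wout}_{\rm op}>0$. Then $\norm{\psi_l}\le w\norm u^2/2$.

Labels come from a compactly supported teacher $\rho_*$: given $X$, the label at position $l$ has law $\softmax(z_l^*(X))$, where $z^*=z^{\rho_*}$. Thus $\rho_*$ minimizes the cross-entropy risk for every $P$, and the excess risk is
\[
\calR(\rho)=\calR_P(\rho)=\E\,\frac1L\sum_{l=1}^L D_{\rm KL}\bigl(\softmax(z_l^*)\,\|\,\softmax(z_l^\rho)\bigr).
\]
Let $\calH=L^2(P;\R^{L\times d_v})$, with $\inner fg=\E\,L^{-1}\sum_l\inner{f_l}{g_l}$. The residual $r^\rho=\softmax(z^\rho)-\softmax(z^*)$ has norm at most $2$. For $r\in\calH$ write
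\[
\Phi_r(\omega)=\inner r{\psi(\cdot;\omega)}=-\tfrac12\inner u{G_r(\theta)u},
\]
with $G_r(\theta)$ symmetric. The first variation is $\Phi(\cdot;\rho)=\Phi_{r^\rho}$. Log-sum-exp is convex, and strongly convex on bounded sets of centered vectors. Hence, if $m(\rho)\le R$,
\begin{equation}\label{eq:convex}
c_R\norm{z^\rho-z^*}^2\le\calR(\rho)\le\inner{r^\rho}{z^\rho-z^*},
\end{equation}
where $c_R>0$ does not depend on $P$.

\subsection{Limiting PDE}

Fix any closed ball $K=\{\norm\omega\le R_K\}$ containing the support of $\rho_*$. Initial laws belong to $\calP(K)$, but solutions may leave $K$. Put $r_t=r^{\rho_t}$. A \emph{characteristic} is any solution $\omega(t)=S_t\omega(0)$ of $\dot\omega=-\nabla\Phi_{r_t}(\omega)$, whether or not it starts in the support of $\rho_0$. It satisfies
\begin{equation}\label{eq:char}
\norm{\dot u}\le C\norm u,\qquad \norm{\dot\theta}\le C\norm u^2\norm\theta,\qquad
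\frac{\dd}{\dd t}\norm u^2=-4\Phi_{r_t}(\omega).
\end{equation}
On bounded time intervals, characteristics from a compact set thus stay in a compact set independent of $\rho_0$ and $P$. There the drift is Lipschitz in $\omega$ and $W_1$-Lipschitz in $\rho$ and $P$. Dobrushin's argument \cite{Dob} gives a unique global solution $\rho_t=(S_t)_\#\rho_0$, with $S_t\omega$ and $\partial_tS_t\omega$ jointly continuous in $(t,\omega,\rho_0,P)$. Each $S_t$ is a homeomorphism. It fixes the heads $(\theta,0)$, which do not contribute to the logits.

Let $\calI(\rho)=\int\norm{\nabla\Phi_{r^\rho}}^2\dd\rho$, and let $D_T(\omega)=\int_0^T\norm{\partial_tS_t\omega}^2\dd t$ be the action of a characteristic. Energy dissipation \cite[Section~6]{HY} reads
\begin{equation}\label{eq:diss}
\int D_T\dd\rho_0=\int_0^T\calI(\rho_t)\dd t=\calR(\rho_0)-\calR(\rho_T)\le\bar\calR:=\max_{\calP(K)}\calR.
\end{equation}
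Since $\frac{\dd}{\dd t}m(\rho_t)=-4\inner{r_t}{z^{\rho_t}}$, the upper bound in \eqref{eq:convex} gives
\begin{equation}\label{eq:avg}
\int_0^T\!\!\int\Phi_{r_t}\dd\rho_*\dd t\le\frac{R_K^2}4-\int_0^T\calR(\rho_t)\dd t.
\end{equation}
In particular,
\begin{equation}\label{eq:neg}
r_t\to\bar r\ \text{ and }\ \inf_t\calR(\rho_t)>0
\quad\Longrightarrow\quad \Phi_{\bar r}(\bar\theta,\bar u)<0\ \text{ for some }(\bar\theta,\bar u)\in K.
\end{equation}
In that case $\bar u\ne0$, so $(\bar\theta,0)$ is interior to $K$, and $G_{\bar r}(\bar\theta)$ has a positive eigenvalue.

\begin{definition}[Stability]
A stationary measure $\bar\rho\in\calP(K)$ is \emph{$W_p$-stable} if $\sup_tW_p(\rho_t,\bar\rho)\to0$ as $\rho_0\to\bar\rho$ in $\calP(K)$. Following \cite{BB}, it is \emph{semistable} if it is $W_2$-stable and all trajectories starting near it converge in $W_2$.
\end{definition}

These notions allow for the continua of equilibria created by the symmetry $(W_V,W_O)\mapsto(cW_V,W_O/c)$.

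\begin{definition}[Condensation]
Set
\[
d_A(\rho)^2=\int(\norm\omega-A)_+^2\dd\rho,\qquad \Cond(\rho_0)=\lim_{A\to\infty}\sup_{t\ge0}d_A(\rho_t)^2.
\]
\end{definition}

The function $d_A$ is $1$-Lipschitz for $W_2$. For fixed $T$, it vanishes on $\{\rho_t:t\le T\}$ when $A$ is large. Therefore every probability measure $\bar\rho$ with finite second moment satisfies
\begin{equation}\label{eq:far}
\limsup_{t\to\infty}W_2(\rho_t,\bar\rho)^2\ge\Cond(\rho_0).
\end{equation}

\section{Assumptions}

Our hypothesis involves only the second position. Put $\bar x=(x_1+x_2)/2$, $\Delta=(x_2-x_1)/2$ and $b=x_2^\top B\Delta$, so that $a_2=\bar x+\tanh(b)\Delta$. Define an $\R^{d_v}$-valued measure on $(0,\infty)$ by
\[
\nu_X^\rho(J)=\int\mathbf 1_J(|b|)\,\mathrm{sign}(b)\,\Delta^\top W_VW_O\Wout\dd\rho.
\]
Its total variation is at most $w\,m(\rho)/2$. For $s>0$,
\begin{equation}\label{eq:ray}
s^{-1/2}z_2^\rho(\sqrt s\,X)=\bar x^\top\!\!\int W_VW_O\Wout\dd\rho+\int\tanh(s\beta)\,\nu_X^\rho(\mathrm d\beta).
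\end{equation}
Let $\kappa(P)$ be the least $k\ge0$ such that, for $P$-almost every $X$, the nonatomic part of $\nu_X^{\rho_*}$ has total variation at most $wk/2$. Write $\kappa_*$ for the common value of $\kappa(P)$ over laws with a positive density on $\calX$.

\begin{assumption}[Diffuse teacher]\label{ass}
The law $P$ is absolutely continuous and $\kappa(P)>0$.
\end{assumption}

\begin{proposition}[Teachers with a density are diffuse]
If $\rho_*$ has a density and $z_2^*$ is not linear in $X$, then Assumption~\ref{ass} holds for every absolutely continuous $P$.
\end{proposition}

\begin{proof}
For almost every $X$, the function $b$ is a nonconstant polynomial in $\omega$, so $\nu_X^{\rho_*}$ has no atoms. If $\kappa(P)=0$, then \eqref{eq:ray} shows that $z_2^*$ agrees with a linear function on a set of positive measure. By analyticity it is linear.
\end{proof}

\section{A static obstruction}

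We first show that finitely many atoms and a light remainder cannot reproduce the teacher.

\begin{theorem}[Cost of the diffuse part]\label{thm:static}
Under Assumption~\ref{ass}, let $N\in\mathbb N$, $R<\infty$ and $0\le k<\kappa(P)$. There are $\gamma>0$ and a neighborhood $\mathcal N$ of $P$ in $\calP(\calX)$ with the following property. If $\rho=\alpha+\sigma$ with $\alpha,\sigma\ge0$, where $\alpha$ is supported on at most $N$ points, $m(\rho)\le R$ and $m(\sigma)\le k$, then $\calR_{P'}(\rho)\ge\gamma$ for all $P'\in\mathcal N$.
\end{theorem}

\begin{remark}[Comparison with finite-head approximation]
The optimal $N$-head risk tends to the mean-field optimum \cite[Section~4]{HY}, so $\gamma$ must depend on $N$. The threshold $\kappa(P)$ does not. No bound is imposed on the query and key matrices.
\end{remark}

\begin{proof}
Otherwise there are $P_n\to P$ and admissible $\rho_n=\alpha_n+\sigma_n$ with $\calR_{P_n}(\rho_n)\to0$. Realize $P_n$ and $P$ by random variables with $X_n\to X$ almost surely. We claim that
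\[
\sup_B\E\norm{a_2(X_n;B)-a_2(X;B)}\to0.
\]
By passing to subsequences, it suffices to consider matrices $B_n$ that either converge, or satisfy $\norm{B_n}\to\infty$ and $B_n/\norm{B_n}\to\hat B$. The first case follows from continuity. In the second, $x_2^\top\hat B\Delta\ne0$ almost surely, and both hyperbolic tangents tend to its sign. Dominated convergence proves the claim.

The claim, the bound $m(\rho_n)\le R$ and \eqref{eq:convex} give $z_2^{\rho_n}\to z_2^*$ in $L^1(P)$. Along a subsequence, convergence holds pointwise on a Borel set $\mathcal A$ with $P(\mathcal A)=1$. By polar coordinates and absolute continuity, the set $J_X=\{s>0:\sqrt sX\in\mathcal A\}$ has positive measure for $P$-almost every $X$. Fix such an $X$ at which the nonatomic part of $\nu_X^{\rho_*}$ has total variation greater than $wk/2$.

Along a further subsequence, the first term on the right of \eqref{eq:ray} converges, and $\nu_X^{\alpha_n}\to\nu'$ and $\nu_X^{\sigma_n}\to\nu''$ weakly on $[0,\infty]$. Here $\nu'$ is supported on at most $N$ points and $\nu''$ has total variation at most $wk/2$. Let $\chi$ be the restriction of $\nu'+\nu''-\nu_X^{\rho_*}$ to $(0,\infty)$. By \eqref{eq:ray}, the function $s\mapsto\int\tanh(s\beta)\chi(\mathrm d\beta)$ is constant on $J_X$. It is holomorphic for $\operatorname{Re}s>0$, so it is constant. Differentiate, multiply by $s^{i\xi}$ and integrate over $s>0$. This gives
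\[
\Bigl(\int_0^\infty\frac{y^{i\xi}}{\cosh^2y}\dd y\Bigr)\int\beta^{-i\xi}\chi(\mathrm d\beta)=0,\qquad\xi\in\R.
\]
The first factor is analytic and equals $1$ at $\xi=0$, so its zeros are isolated. The second factor is continuous and therefore vanishes identically. Fourier uniqueness gives $\chi=0$. Thus $\nu_X^{\rho_*}$ and $\nu''$ have the same nonatomic part, contrary to the choice of $X$.
\end{proof}

Call a nonempty open set $\calO\subset\calP(K)$ \emph{$(A,\varepsilon)$-confined} if $d_A(\rho_t)\le\varepsilon$ for all $t\ge0$ and $\rho_0\in\calO$. In that case $\int\norm\omega^2\dd\rho_t\le(A+\varepsilon)^2$.

\begin{lemma}[Confinement]\label{lem:conf}
Let $\calO\subset\calP(K)$ be nonempty and open.
\begin{enumerate}
\item For any input law, if no open subset of $\calO$ is $(A,\varepsilon)$-confined with $\varepsilon^2<k$, then $\Cond(\rho_0)\ge k$ for generic $\rho_0\in\calO$.
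\item Under Assumption~\ref{ass}, fix $A$ and $\varepsilon^2<\kappa(P)$. There are a finitely supported $\mu\in\calP(K)$, numbers $\delta,\gamma>0$ and a neighborhood $\mathcal N$ of $P$ such that
\[
\rho_0^\sigma:=(1-\delta)\mu+\delta\sigma\in\calO\qquad\text{for all }\sigma\in\calP(K).
\]
Moreover, if $\calO$ is $(A,\varepsilon)$-confined for an input law $P'\in\mathcal N$, then the corresponding solutions satisfy $\calR_{P'}(\rho_t^\sigma)\ge\gamma$ for all $t$ and $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, the sets $\{\rho_0:\sup_td_A(\rho_t)>\varepsilon\}$ are open and dense in $\calO$. Intersect them over integers $A$ and positive rationals $\varepsilon<\sqrt k$.

For the second, take a finitely supported $\mu\in\calO$. Choose $\delta$ so small that every $\rho_0^\sigma$ lies in $\calO$ and $k:=(\varepsilon+A\sqrt\delta)^2<\kappa(P)$. Confinement and Minkowski's inequality give $m(\delta(S_t)_\#\sigma)\le k$. Apply Theorem~\ref{thm:static} with $\alpha=(1-\delta)(S_t)_\#\mu$ and $R=(A+\varepsilon)^2$.
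\end{proof}

\section{Dynamics of individual heads}

\subsection{Escape estimates}

The estimates in this subsection adapt the escape argument of \cite{CB,PPP} to features that are quadratic in $u$.

\begin{lemma}[Action under a slowly varying residual]\label{lem:action}
For $h,R,M>0$ there are $T_0,\tau>0$ with the following property. Suppose that a characteristic satisfies $\norm{\omega(t_0)}\le R$ and $\Phi_{r_{t_0}}(\omega(t_0))\le-h$. If $\norm{r_t-r_{t_0}}\le\tau$ on $[t_0,t_0+T_0]$, then its action on this interval exceeds $M$.
\end{lemma}

\begin{proof}
Euler's identity $\inner u{\nabla_u\Phi_r}=2\Phi_r$ gives
\begin{equation}\label{eq:euler}
4\Phi_r^2\le\norm u^2\norm{\nabla\Phi_r}^2.
\end{equation}
First freeze the residual at $r=r_{t_0}$. Along the resulting flow $\Phi_r$ decreases, and $q=-\Phi_r/\norm u^2$ satisfies
\[
\dot q=\norm{\nabla\Phi_r}^2/\norm u^2-4\Phi_r^2/\norm u^4\ge0.
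\]
Hence $\norm{\nabla\Phi_r}^2\ge4q|\Phi_r|\ge4h^2/R^2$ at all later times. Take $T_0=(M+1)R^2/(4h^2)$. By \eqref{eq:char}, the frozen and true characteristics stay in a ball depending only on $R$ and $T_0$. By Gronwall's inequality their actions differ by $O(\tau)$, uniformly in the data of the lemma.
\end{proof}

\begin{lemma}[Expanding cone]\label{lem:cone}
Let $G$ be symmetric with least positive eigenvalue $\lambda$, and let $\mathcal C=\{u:\inner u{Gu}>\frac\lambda2\norm u^2\}$. A solution of $\dot u=(G+E_t)u$ with $\norm{E_t}_{\rm op}\le\lambda/4$ that starts in $\mathcal C$ remains there and satisfies $\frac{\dd}{\dd t}\norm u^2\ge\frac\lambda2\norm u^2$.
\end{lemma}

\begin{proof}
Put $v=(G-\frac\lambda2I)u$, so that $\norm v\ge\frac\lambda2\norm u$. Then
\[
\tfrac{\dd}{\dd t}\inner uv=2\norm v^2+\lambda\inner uv+2\inner v{E_tu}\ge\lambda\inner uv.
\]
Thus $\mathcal C$ is invariant, and on it $\inner u{(G+E_t)u}\ge\frac\lambda4\norm u^2$.
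\end{proof}

\begin{proposition}[Nonoptimal limits force large action]\label{prop:escape}
If $r_t$ converges in $\calH$ and $\inf_t\calR(\rho_t)>0$, then $\sup_{\omega\in K}D_\infty(\omega)=\infty$.
\end{proposition}

\begin{proof}
Take $\bar r,\bar\theta$ from \eqref{eq:neg}, and apply Lemma~\ref{lem:cone} to $G=G_{\bar r}(\bar\theta)$. Choose $T$ and $s_0>0$ such that $\norm{G_{r_t}(\theta)-G}_{\rm op}\le\lambda/4$ whenever $t\ge T$ and $\norm{\theta-\bar\theta}\le s_0$. Fix $v\in\mathcal C$ and follow the characteristic through $(\bar\theta,\eta v)$ at time $T$. For small $\eta>0$ it starts in $K$, because the homeomorphism $S_T$ fixes $(\bar\theta,0)$.

While $\norm{\theta-\bar\theta}\le s_0$, the norm of $u$ grows exponentially, and
\[
\norm{\theta(t)-\bar\theta}\le C\int_T^t\norm u^2\le\frac{2C}\lambda\norm{u(t)}^2.
\]
Fix $s_1>0$ with $2Cs_1^2/\lambda<s_0$. The characteristic reaches $\norm u=s_1$ at some time $t_\eta$. At that time it lies in a fixed ball and $\Phi_{r_{t_\eta}}\le-\lambda s_1^2/8$. By \eqref{eq:char}, $t_\eta\to\infty$ as $\eta\to0$. Since $r_t$ converges, Lemma~\ref{lem:action} applies for any given $M$ once $\eta$ is small.
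\end{proof}

\subsection{Selection of the initial law}

Inequality \eqref{eq:diss} bounds the action only on average. The next lemma makes such bounds pointwise.

\begin{lemma}[Equilibrium selection]\label{lem:fan}
Let $c:\calP(K)\times K\to\R$ be continuous, with $\int c(\sigma,\omega)\sigma(\mathrm d\omega)\le M$ for every $\sigma$. Then some $\sigma$ satisfies $c(\sigma,\omega)\le M$ for all $\omega\in K$.
\end{lemma}

\begin{proof}
Ky Fan's inequality \cite{Fan} states that $\min_x\sup_yf(x,y)\le\sup_xf(x,x)$ on a compact convex subset of a Hausdorff topological vector space, provided $f$ is lower semicontinuous in $x$ and quasiconcave in $y$. Apply it to $f(\sigma,\sigma')=\int c(\sigma,\cdot)\dd\sigma'$ and take $\sigma'=\delta_\omega$.
\end{proof}

\section{Long-time behavior of the limiting PDE}

\subsection{Density of nonconvergent trajectories}

\begin{theorem}[Condensation or oscillation]\label{thm:nonconv}
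Under Assumption~\ref{ass}, every nonempty open set $\calO\subset\calP(K)$ contains a measure $\rho_0$, with support equal to $K$, for which at least one of the following holds:
\begin{enumerate}
\item $\Cond(\rho_0)\ge\kappa(P)$;
\item $\inf_t\calR(\rho_t)>0$ and the predictions $\softmax(z^{\rho_t})$ have no limit in $\calH$.
\end{enumerate}
In either case $\rho_t$ has no limit in $W_2$. In particular, no stationary measure in $\calP(K)$ is semistable.
\end{theorem}

\begin{remark}[Failure of the KL inequality]\label{rem:kl}
Suppose that $\calI^{1/2}\ge c\calR^\vartheta$, with $0<\vartheta<1$, for all compactly supported measures in a $W_2$-ball around a minimizer. Inside this ball, a trajectory has length at most
\[
\int\calI(\rho_t)^{1/2}\dd t\le\frac{\calR(\rho_0)^{1-\vartheta}}{c(1-\vartheta)}.
\]
Trajectories starting near the minimizer then remain near it and converge, so it is semistable. The KL hypothesis of \cite[Section~6]{HY} therefore fails on every such ball.
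\end{remark}

\begin{proof}
Full support is generic in $\calP(K)$. If no open subset of $\calO$ is confined with $\varepsilon^2<\kappa(P)$, Lemma~\ref{lem:conf}(1) gives the first alternative.

Otherwise apply Lemma~\ref{lem:conf}(2) to a confined subset. Let $\sigma_K$ be the uniform law on $K$. Write $D_T(\sigma,\omega)$ for the action in the solution starting from $\rho_0^{(\sigma+\sigma_K)/2}$. By \eqref{eq:diss},
\[
\int D_T(\sigma,\omega)\sigma(\mathrm d\omega)\le M:=2\bar\calR/\delta.
\]
By Lemma~\ref{lem:fan}, the compact sets $\{\sigma:\max_KD_T(\sigma,\cdot)\le M\}$ are nonempty. They decrease with $T$, so they have a common point. The corresponding solution satisfies $\sup_KD_\infty\le M$ and $\calR(\rho_t)\ge\gamma$. By Proposition~\ref{prop:escape}, its residual does not converge.

The first alternative excludes $W_2$-convergence by \eqref{eq:far}. The second excludes it because $\psi$ has quadratic growth, so $W_2$-convergence implies pointwise convergence of the logits.
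\end{proof}

\subsection{Growth of moments}

\begin{theorem}[Instability in $W_p$ for $p>2$]\label{thm:moments}
Under Assumption~\ref{ass}, a generic $\rho_0\in\calP(K)$ satisfies $\sup_t\int\norm\omega^p\dd\rho_t=\infty$ for every $p>2$. Hence no stationary measure in $\calP(K)$ is $W_p$-stable for any $p>2$.
\end{theorem}

\begin{remark}[Relation to the compactness hypothesis]
For a diffuse teacher, the hypothesis in \cite{HY} that the whole trajectory has support in one compact set can hold only for a meager set of initial laws.
\end{remark}

\begin{proof}
By Baire's theorem, it suffices to exclude a uniform bound on the $p$-th moments of all trajectories from a nonempty open set $\calO$. Suppose that such a bound holds.

For suitable $N$ and $\delta>0$, the measure $\frac{1-\delta}N\sum_i\delta_{\omega_i}+\delta\,\delta_0$ belongs to $\calO$ for an open set of $x=(\omega_1,\dots,\omega_N)$. These atoms follow a bounded trajectory of $\dot x=-\nabla f(x)$, where $f=\frac N{1-\delta}\calR$ is analytic. By {\L}ojasiewicz's theorem \cite{Loj}, $x(t)$ has finite length and converges to a critical point $\bar x$. The initial points converging to critical points with a negative Hessian eigenvalue form a null set, by \cite{Lee} applied to the time-one map. We may thus assume $\nabla^2f(\bar x)\succeq0$.

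The limiting excess risk is positive by Theorem~\ref{thm:static}. Take $(\bar\theta,\bar u)$ from \eqref{eq:neg}, and define $h>0$ by $\Phi_{\bar r}(\bar\theta,\bar u)=-4h\norm{\bar u}^2$. Let $U$ be a ball around $\bar x$ on which $\nabla^2f\succeq-hI$. Fix a large $t_0$, and then $s>0$ so small that $\omega_0=S_{t_0}^{-1}(\bar\theta,s\bar u)$ lies in $K$. Move a small mass $a$ from the origin to $\omega_0$. In the perturbed solution, let $y(t)$ denote the $N$ atoms and $\omega(t)$ the new head. Put $n=\norm u^2$ for this head, and $\Phi=\Phi_{r_t}(\omega(t))$. Below, $C$ is independent of $t_0$, $s$ and $a$.

Let $aV(y,\omega)$ be the change in risk caused by adding $a\psi(\omega)$ to the logits of $y$. For $y\in U$,
\[
\dot\omega=-\nabla_\omega V,\quad |V-\Phi|\le Can^2,\quad\norm{\nabla_yV}\le Cn,\quad\norm{\dot y+\nabla f(y)}\le Can.
\]
By \eqref{eq:char} and \eqref{eq:euler}, the quotient $q=-V/n$ satisfies
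\begin{equation}\label{eq:q}
\dot q\ge4\Phi(\Phi-V)/n^2-C\norm{\dot y}\ge-Can-C\norm{\dot y}.
\end{equation}
For large $t_0$ and small $a$ we have $q(t_0)\ge3h$.

Fix a small $\eta>0$, and consider the maximal interval after $t_0$ on which $y\in U$, $q>h$ and $an<\eta$. There $\dot n\ge3hn$, so the interval is finite and $\int an\dd t\le C\eta$. The distance $\ell=\norm{y-x}$ satisfies $\dot\ell\le h\ell+Can$, whence
\[
\ell(t)\le\ell(t_0)e^{h(t-t_0)}+Can(t).
\]
As $a\to0$, we have $\ell(t_0)=O(a)$ and $e^{3h(t-t_0)}\le\eta/(an(t_0))=O(1/a)$. It follows that $\sup\ell+\int\ell\dd t\le C\eta+O(a^{2/3})$. Since $\norm{\dot y}\le\norm{\dot x}+C\ell+Can$, integrating \eqref{eq:q} gives
\[
q(t)\ge3h-C\int_{t_0}^\infty\norm{\dot x}-C\eta-O(a^{2/3}).
\]
For large $t_0$, small $\eta$ and all sufficiently small $a$, we thus have $q\ge2h$, and $y$ stays away from $\partial U$. The interval must end with $an=\eta$. At that time the $p$-th moment is at least $a^{1-p/2}\eta^{p/2}$, which is unbounded as $a\to0$.
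\end{proof}

\section{Instability of stationary solutions in \texorpdfstring{$W_2$}{W2}}

The number $\eta$ in the preceding proof depends on the atomic approximation. Instability in $W_2$ requires a displacement that does not shrink with the perturbation. We obtain it by excluding confinement altogether.

\subsection{Scalar tokens}

\begin{theorem}[Generic condensation for every input density]\label{thm:scalar}
Let $d_x=1$, with $d_k$, $d_v$ and $L\ge2$ arbitrary. Under Assumption~\ref{ass}, a generic $\rho_0\in\calP(K)$ satisfies $\Cond(\rho_0)\ge\kappa(P)$. In particular, no stationary measure in $\calP(K)$ is $W_2$-stable.
\end{theorem}

\begin{remark}[Origin of the ingredients]
Comparing accumulated growth rates with a target measure, as in \eqref{eq:avg}, is familiar from the mirror-descent analysis in \cite{Chizat}. The times $t_j$ below are Pliss times \cite{Pliss}, and the conserved quantity is a balancing law of the kind studied in \cite{DHL}.
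\end{remark}

\begin{proof}
By Lemma~\ref{lem:conf}(1), it suffices to exclude an $(A,\varepsilon)$-confined set with $\varepsilon^2<\kappa(P)$. Suppose that one exists, and take $\mu,\delta,\gamma$ from Lemma~\ref{lem:conf}(2). For each large $T$ we select a solution for which $\int_0^{2T}\norm{\dot r_t}^2\dd t$ is both $O(\sqrt T)$ and at least a constant multiple of $T$. All constants are independent of $T$.

\emph{Step 1: selection.} By confinement, Cauchy--Schwarz and \eqref{eq:diss}, every $\sigma$ satisfies
\[
\int\max_{t\le2T}\norm{S_t\omega}^2\dd\rho_0^\sigma
\le R_K^2+2(A+\varepsilon)\int_0^{2T}\calI(\rho_t^\sigma)^{1/2}\dd t\le C\sqrt T.
\]
Apply Lemma~\ref{lem:fan} to $D_{2T}(\omega)+T^{-1/2}\max_{t\le2T}\norm{S_t\omega}^2$. We obtain a constant $M$ and a solution $\rho_t=\rho_t^\sigma$ such that
\begin{equation}\label{eq:select}
D_{2T}(\omega)\le M,\qquad\max_{t\le2T}\norm{S_t\omega}^2\le M\sqrt T\qquad\text{for all }\omega\in K.
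\end{equation}

\emph{Step 2: upper bound.} Along a characteristic, $\dot W_Q=-\beta W_K$ and $\dot W_K=-\beta W_Q$ for a scalar $\beta(t)$. Hence
\[
\norm{W_Q+W_K}^2\norm{W_Q-W_K}^2=\norm\theta^4-4d_kB^2
\]
is conserved, and $\norm\theta^2\le C(1+|B|)$ on $S_tK$. Let $p_s$ be the attention weights at position $l$, and let $s_*$ maximize the score. Then
\[
\partial_Ba_l=\sum_{s\le l}p_s\,x_l(x_s-x_{s_*})(x_s-a_l).
\]
With $y_s=|Bx_l(x_s-x_{s_*})|$ we have $p_s\le e^{-y_s}$. Thus $|\partial_Ba_l|\le4$ and $|B\,\partial_Ba_l|\le2\sum_sy_se^{-y_s}\le L$. Consequently $\norm\theta\,|\partial_Ba_l|\le C$ and $\norm{\nabla_\omega\psi_l}^2\le C(\norm u^2+\norm u^4)$ on $S_tK$. Softmax is Lipschitz, so \eqref{eq:select} and confinement give, for $t\le2T$,
\[
\norm{\dot r_t}^2\le C\,\calI(\rho_t)\int(\norm u^2+\norm u^4)\dd\rho_t\le C\sqrt T\,\calI(\rho_t).
\]
Integrating in time,
\begin{equation}\label{eq:upper}
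\int_0^{2T}\norm{\dot r_t}^2\dd t\le C\sqrt T.
\end{equation}

\emph{Step 3: many growing heads.} Since $d_x=1$, we can write $\Phi_{r_t}(\omega)=W_VW_O\,g_t(\theta)$. Here $|g_t|\le C_0$, and $g_t$ is locally Lipschitz uniformly in $t$. For large $T$, \eqref{eq:avg} and $\calR(\rho_t)\ge\gamma$ provide $(\bar\theta,\bar u)\in K$ with
\[
\norm{\bar u}^2\Bigl|\int_0^Tg_t(\bar\theta)\dd t\Bigr|\ge\gamma T.
\]
It follows that $(\bar\theta,u)\in K$ whenever $\norm u^2\le\gamma/C_0$. It also follows that, for a suitable sign $\varsigma$, the function
\[
U(t)=2\varsigma\int_0^tg_{t'}(\bar\theta)\dd t'
\]
satisfies $U(T)\ge2cT$, where $c=\gamma/R_K^2$. For $1\le j\le\lfloor cT\rfloor$, let $t_j\le T$ be the first time at which $U(t)-ct=j$. Then
\begin{equation}\label{eq:pliss}
t_{j+1}-t_j\ge\frac1{2C_0},\qquad U'(t_j)\ge c,\qquad U(t)-U(t_j)\le-c(t_j-t)\quad(t\le t_j).
\end{equation}

The subspace $W_O=-\varsigma W_V^\top$ is invariant. On it, $n=\norm u^2$ satisfies $\dot n=2\varsigma g_t(\theta)n$. Fix a small $s\in(0,\gamma/C_0]$, and start a characteristic in this subspace with $\theta(0)=\bar\theta$ and $n(0)=se^{-U(t_j)}$. Its initial point lies in $K$. Write
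\[
n(t)=s\,e^{U(t)-U(t_j)+\xi(t)},\qquad\xi(0)=0.
\]
As long as $t\le t_j$, $|\xi|\le1$ and $\norm{\theta-\bar\theta}\le1$, \eqref{eq:char} and \eqref{eq:pliss} yield
\[
\norm{\theta(t)-\bar\theta}\le C\int_0^tn\le Cs\,e^{-c(t_j-t)},\qquad
|\xi(t)|\le C\int_0^t\norm{\theta-\bar\theta}\le Cs.
\]
For $s$ small, independently of $j$ and $T$, these bounds therefore hold up to $t_j$. At that time the characteristic lies in a fixed ball, $n\ge s/e$, and $2\varsigma g_{t_j}(\theta)\ge c/2$. Hence $\Phi_{r_{t_j}}(\omega(t_j))\le-cs/(8e)$.

\emph{Step 4: lower bound.} Take $T_0,\tau$ from Lemma~\ref{lem:action} for these constants and for $M$, and let $T\ge T_0$. By \eqref{eq:select}, none of the characteristics of Step 3 has action greater than $M$ on $[0,2T]$. The residual must therefore move by more than $\tau$ during each interval $[t_j,t_j+T_0]$, which gives
\[
\int_{t_j}^{t_j+T_0}\norm{\dot r_t}^2\dd t\ge\tau^2/T_0.
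\]
By \eqref{eq:pliss}, each time belongs to at most $1+2C_0T_0$ of these $\lfloor cT\rfloor$ intervals. Summing over $j$ contradicts \eqref{eq:upper} for large $T$.
\end{proof}

\begin{remark}[An explicit example in every dimension]\label{rem:example}
Let $d_k=d_x=d$, $\Wout=(I,-I)$, and let $P$ be uniform on $\calX$. Let the teacher have $W_Q=W_V=W_O=I$ and $W_K=kI$, with $k$ uniform on $[1,2]$. Then $w=\sqrt2$, and for almost every $X$ the measure $\nu_X^{\rho_*}$ is nonatomic with total variation $\sqrt2\norm\Delta$. Thus $\kappa(P)=2$.

Let $\Sigma$ be the space of heads whose four matrices are scalar. It is the fixed space of simultaneous conjugation by signed permutations. Applying a signed permutation to the heads and tokens together permutes the vocabulary coordinates. Hence $\Phi(\cdot;\rho)$ is conjugation invariant when $\rho$ is supported in $\Sigma$, and the flow preserves $\Sigma$. On $\Sigma$, the matrix $B$ is scalar and $\Phi_{r_t}=\operatorname{tr}(W_VW_O)g_t(\theta)$. The preceding proof therefore applies with $K\cap\Sigma$ in place of $K$. Arbitrarily small perturbations of this teacher satisfy $\limsup_tW_2(\rho_t,\rho_*)\ge\sqrt2$.
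\end{remark}

\subsection{Finite and generic input laws}

We return to arbitrary $d_x$. The input law now varies, while the conditional law of the labels remains that of the teacher. For contrast, we first record a tangent-kernel argument of the type used in \cite{BDFP,HL}.

\begin{proposition}[Stability on finitely many inputs]\label{prop:finite}
If $P$ is finitely supported and $\rho_*$ has a density, then $\rho_*$ is semistable.
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection of the finite-dimensional space $\calH$ onto the span of the features. For a unit vector $v$ in this span, $\Phi_v$ is analytic and nonconstant. Hence $\int\min(1,\norm{\nabla\Phi_v}^2)\dd\rho_*>0$. By compactness of the unit sphere, $\calI(\rho)\ge c\norm{\Pi r^\rho}^2$ on a $W_2$-ball around $\rho_*$. On this ball \eqref{eq:convex} gives $\calR\le C\norm{\Pi r^\rho}\calR^{1/2}$. Thus $\calI\ge c'\calR$, and the length estimate of Remark~\ref{rem:kl} applies.
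\end{proof}

\begin{theorem}[Loss of stability in every dimension]\label{thm:generic}
\leavevmode
\begin{enumerate}
\item Let $P$ satisfy Assumption~\ref{ass}, and let $P_n\to P$ be finitely supported. Fix $\bar\rho\in\calP(K)$, $\eta>0$ and $0<\varepsilon<\sqrt{\kappa(P)}$. For all large $n$, some solution with input law $P_n$ and $\rho_0\in\calP(K)$ satisfies
\[
W_2(\rho_0,\bar\rho)<\eta,\qquad\sup_tW_2(\rho_t,\bar\rho)>\varepsilon.
\]
\item Suppose $\kappa_*>0$. For a generic $P\in\calP(\calX)$, a generic $\rho_0\in\calP(K)$ satisfies $\Cond(\rho_0)\ge\kappa_*$. For such $P$, no stationary measure in $\calP(K)$ is $W_2$-stable.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with local convergence results]
The first statement applies almost surely to empirical input laws. It shows that the neighborhood in Proposition~\ref{prop:finite} must shrink with the sample size, whatever method of proof is used.
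\end{remark}

\begin{proof}
Let $P$ satisfy Assumption~\ref{ass}. Fix a nonempty open $\calO$, a number $A$ and $\varepsilon^2<\kappa(P)$, and take $\mu,\delta,\gamma,\mathcal N$ from Lemma~\ref{lem:conf}(2). We claim that $\calO$ is not $(A,\varepsilon)$-confined for any finitely supported $P'\in\mathcal N$. Suppose that it is, and work with this input law.

We first show that finitely supported stationary measures have only finitely many risk values. Let $J=1+\dim\calH$. By Carath\'eodory's theorem, the logits of such a measure are
\[
\sum_{i=1}^J\alpha_i\psi(\theta_i,u_i)=\sum_{i=1}^J\psi(\theta_i,\sqrt{\alpha_i}\,u_i),
\]
where $\alpha_i\ge0$ and each $(\theta_i,u_i)$ is critical for its first variation. Rescaling $u_i$ preserves criticality. The risk is therefore a critical value of the smooth function $F(\omega_1,\dots,\omega_J)$, defined as the excess risk of the logits $\sum_i\psi(\omega_i)$. This function is definable in the real exponential field. By o-minimality \cite{Wilkie}, its critical values form a finite union of points and intervals. By Sard's theorem they form a finite set.

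Now let $\sigma\in\calP(K)$ be finitely supported with $\sigma(\{0\})>0$. The atoms of $\rho_t^\sigma$ follow the gradient flow of an analytic function $f$, their excess risk, in the metric weighted by their masses. They are bounded by confinement, so they converge to a critical point \cite{Loj}. By the previous paragraph, we may choose $\sigma$ in this class with the least limiting risk $e_0$. We have $e_0\ge\gamma$.

Take $\bar r,\bar\theta$ from \eqref{eq:neg}. Move half of the mass of $\sigma$ at the origin to a new atom at $(\bar\theta,0)$. This does not change the logits at any time. Let $\bar x$ be the limit of the enlarged system. Near $\bar x$, the {\L}ojasiewicz inequality $\norm{\nabla f}\ge c|f-e_0|^\vartheta$ holds for some $\vartheta<1$. As in Remark~\ref{rem:kl}, a trajectory that passes sufficiently close to $\bar x$ and keeps $f\ge e_0$ then remains in any prescribed neighborhood of $\bar x$. Choose a bounded neighborhood $U$ on which the matrix $G_r(\theta)$ of the new atom is within $\lambda/4$ of $G=G_{\bar r}(\bar\theta)$, with $\lambda$ as in Lemma~\ref{lem:cone}.

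Start the new atom at $(\bar\theta,u_0)$ instead. By minimality of $e_0$, the perturbed trajectory keeps $f\ge e_0$. Hence there is $T$ such that, for all small $u_0$, it stays in $U$ after time $T$. On the other hand $u(T)=Zu_0+o(\norm{u_0})$, where $Z$ is the invertible fundamental matrix of $\dot u=G_{r_t}(\bar\theta)u$ along the unperturbed solution. We can therefore choose arbitrarily small $u_0$ with $u(T)\in\mathcal C$. By Lemma~\ref{lem:cone}, $u(t)$ is unbounded. This contradiction proves the claim.

For the first statement, let $\calO$ be the $\eta$-ball around $\bar\rho$ and $A=R_K$, and use $d_A(\rho_t)\le W_2(\rho_t,\bar\rho)$.

For the second, fix $\calO$, $A$ and $\varepsilon^2<\kappa_*$. The input laws for which $\calO$ is not $(A,\varepsilon)$-confined form an open set, by continuous dependence on $P$. By the claim, its closure contains every law with a positive density, so it is dense. Intersect these sets over a countable base of sets $\calO$, integers $A$ and rational $\varepsilon$. Lemma~\ref{lem:conf}(1) and \eqref{eq:far} complete the proof.
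\end{proof}

\section{Discussion of stability}

\paragraph{Nature of the perturbations.}
Leaving a closed ball at some finite time is an open condition on $\rho_0$. In each Lyapunov instability above, the perturbation can thus be taken to be an ordinary finite-head layer with equal weights, or a smooth density. We give no bound on the derivatives of that density. Stability under a Sobolev bound, as obtained for ReLU networks in \cite{CCCF}, is not excluded. We also make no claim about independently sampled heads.

\paragraph{Parameters and predictions.}
The risk never increases, so a solution that starts near a minimizer keeps nearly optimal predictions. The displacement $\sqrt\kappa$ concerns the law of the heads. In the settings of Theorems~\ref{thm:scalar} and~\ref{thm:generic}(2), generic trajectories are not even precompact in $W_2$. A convergence hypothesis of the kind used in \cite{CB,PPP} thus fails generically for this model, although the target is exactly realizable.

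\paragraph{What remains open.}
For $d_x\ge2$ and an arbitrary prescribed input density, we have excluded semistability and $W_p$-stability for $p>2$, but not $W_2$-stability. The main obstacle is Step 3 in the proof of Theorem~\ref{thm:scalar}. The matrices $G_{r_t}(\theta)$ need not commute, so \eqref{eq:avg} alone does not force small heads to grow. Teachers with finitely many heads have $\kappa=0$ and are not covered by our results.

\end{document}
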